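# Nearest Neighbor Learning in High Dimension: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Albert and Aha (1991) stated that the instance-based learner IB1, a majority vote of the k nearest neighbors, reaches error ε from about $k(4LB\sqrt d/\epsilon)^d$ instances. Here the concept lies in $[0,1]^d$ and has boundary size at most L, and the density is at most B. We show that this bound is false in high dimension, and we determine the correct base of the exponential. For large d, $L\ge1$, $B\ge2$, small ε with $\ln(B/\epsilon)\le c\sqrt d$, and confidence 3/4, the base is

$$d+L\,(B/\epsilon)^{4/3}$$

for every k, up to factors polynomial in $\ln(dB/\epsilon)$. The first term already arises for a convex concept under the uniform distribution. For the second, reverse hypercontractivity gives the upper bound and a random union of balls gives the lower bound. A simple grid rule achieves base $O(LB/\epsilon)$, so both the term d and the exponent 4/3 are costs of using nearest neighbors.

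## 1 Introduction and Model of Analysis

Albert and Aha (1991) extended the PAC analysis of IB1 (Aha, Kibler, & Albert, 1991) to any number k of neighbors and any number d of attributes. The proof of their Theorem 3.2 gives the sample size

$$\frac{2km^d}{\epsilon}\,\ln\frac{m^d}{1-\sqrt[k]{1-\delta}},\qquad m=\left\lceil\frac{4LB\sqrt d}{\epsilon}\right\rceil \tag{1}$$

for confidence $1-\delta$. When d is large, this quantity is governed by the base m. We ask for the smallest base that can replace it.

Later analyses suggest a base proportional to $1/\epsilon$. For a homogeneous Poisson sample of intensity n, the nearest neighbor approximation of a set errs on a volume asymptotic to a multiple of its perimeter times $n^{-1/d}$ (Heveling & Reitzner, 2009; Reitzner, Spodarev, & Zaporozhets, 2012). The same rate is minimax, up to logarithms, for bounded functions of bounded variation (Hu, Green, & Tibshirani, 2022). These results fix d and let n grow. Chaudhuri and Dasgupta (2014) give finite-sample bounds in terms of the probability of an effective boundary, but the worst case of that probability for given d, L and B remains to be found.

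High-dimensional samples are also known to contain *hubs*, instances that are nearest neighbors of many others (Newman, Rinott, & Tversky, 1983; Radovanović, Nanopoulos, & Ivanović, 2010). In infinite dimension the k-nearest neighbor rule can even be inconsistent (Cérou & Guyader, 2006). Our lower bounds use hubs, and our upper bound limits the harm they can do. We know of no earlier matching bounds on the base as d grows.

Let $I=[0,1]^d$. We write $|E|$ for the volume of a set and $\operatorname{per}(E)$ for its perimeter in $\mathbb R^d$. For a piecewise smooth region this is the area of the whole boundary, including any part on the faces of I. Distances are Euclidean, and tied votes may be broken arbitrarily. The letters c and K denote positive absolute constants that may change from line to line. Subscripted constants are absolute and stay fixed.

**Definition 1.1** *An* (L,B)-problem *is a Borel concept $C\subseteq I$ with $\operatorname{per}(C)\le L$, together with a distribution on I of density at most B. Let $N=N(d,k,L,B,\epsilon)$ be least such that, on every (L,B)-problem and for every $n\ge N$, IB1 trained on n independent instances has error at most ε with probability at least 3/4. The* base *of IB1 is $(N/k)^{1/d}$.*

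Throughout, put

$$\ell=\ln(B/\epsilon),\qquad M=L\,(B/\epsilon)^{4/3}.$$

**Theorem 1.1** *There are constants $d_0,\epsilon_0,c_0>0$ such that, if $d\ge d_0$, $k\ge1$, $L\ge1$, $B\ge2$, $0<\epsilon\le\epsilon_0$ and $\ell\le c_0\sqrt d$, then*

$$\frac{c\,(d+M)}{\ell^{7/6}\ln d}\;\le\;(N/k)^{1/d}\;\le\;K\,(d+M\ell^{10/3}).$$

Section 2 contains the geometric lemmas, and Section 3 proves the upper bound and the two lower bounds. We take $c_0=1/8$ and assume from now on that d is sufficiently large. No constants have been optimized.

## 2 Neighborhood Lemmas

IB1 collects its votes in a ball. This section compares balls with Gaussians and then bounds how much a thinly populated region can see of the opposite class.

Let $P_s$ be convolution with the density $p_s$ of the Gaussian $N(0,s\,\mathrm{Id})$. Let $A_s$ be averaging over the ball of radius $\sqrt{sd}$. This ball has volume

$$V(s)=(2\pi es)^{d/2}/\kappa,\qquad \kappa=\Gamma(d/2+1)\,(2e/d)^{d/2},$$

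and Stirling's formula gives $1\le\kappa\le2\sqrt d$.

**Lemma 2.1** *Let $s>0$ and let $g\in L^2(\mathbb R^d)$ be real.*

*(a) If $g\ge0$ and $1\le Y\le\sqrt d$, then $A_sg\le YP_sg+\Delta$ for a function Δ with $\|\Delta\|_2\le Ke^{-Y^2/16}\|g\|_2$.*

*(b) $\langle g,P_sg\rangle\le3\langle g,A_sg\rangle+Ke^{-\sqrt d/4}\|g\|_2^2$.*

**Proof 2.1** Put $u=(|x|^2-sd)/(2s)$. By Fourier inversion in u, the kernel of $A_s$ is

$$\kappa\,p_s(x)\,e^u\,\mathbf 1_{u<0}=\frac{\kappa}{2\pi}\int_{-\infty}^{\infty}\frac{p_s(x)\,e^{ivu}}{1-iv}\,dv. \tag{2}$$

The truncated inversion integrals converge in $L^2(du)$, and u has a bounded density under $p_s$. Hence (2) converges in $L^1(dx)$.

At frequency ξ put $z=s|\xi|^2/2$. The Fourier multiplier of $P_s$ is $e^{-z}$. By (2), the multiplier of $A_s$ is

$$m(z)=\frac{\kappa}{2\pi}\int_{-\infty}^{\infty}e^{-ivd/2}\,(1-iv)^{-d/2-1}\,e^{-z/(1-iv)}\,dv. \tag{3}$$

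The integrand has modulus at most $(1+v^2)^{-d/4}e^{-z/(1+v^2)}$. So the range $|v|>Y/\sqrt d$ contributes at most

$$\frac{\kappa}{2\pi}\,(1+Y^2/d)^{-d/8}\int_{-\infty}^\infty(1+v^2)^{-d/8}\,dv\le Ke^{-Y^2/16}. \tag{4}$$

In (2), the range $|v|\le Y/\sqrt d$ gives a real kernel of absolute value at most $Yp_s$. Plancherel's theorem and (4) now prove (a).

For (b) it suffices to show that $e^{-z}\le3m(z)+Ke^{-\sqrt d/4}$ for all $z\ge0$. If $z>\sqrt d/2$, split (3) at $|v|=1$ and use (4) with $Y=\sqrt d$. This gives $|m(z)|\le Ke^{-z/2}+Ke^{-d/16}$, which is enough.

If $z\le\sqrt d/2$, we use the classical formula for m in terms of the Bessel function $J_\nu$ with $\nu=d/2$. Its positive zeros $j_i$ satisfy (Watson, 1944, Chapter 15)

$$m(z)=\prod_i\Big(1-\frac{2dz}{j_i^2}\Big),\qquad \sum_i j_i^{-2}=\frac1{4(\nu+1)},\qquad\sum_i j_i^{-4}=\frac1{16(\nu+1)^2(\nu+2)}.$$

The numbers $y_i=2dz/j_i^2$ thus have $\sum y_i\le z$ and $\sum y_i^2\le2z^2/d\le1/2$. Since $\ln(1-y)\ge-y-2y^2$ on $[0,3/4]$, we get $m(z)\ge e^{-z-1}$. ■

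**Definition 2.1** *A function $f:\mathbb R^d\to[0,1]$ that vanishes outside I is* (s,λ)-sparse *if there is an $s'\le s$ such that $A_{s'}f(x)\le\lambda$ whenever $f(x)>0$.*

Nothing is assumed where f vanishes. There $A_{s'}f$ can be far larger than λ, and a training instance at such a location becomes a hub.

**Lemma 2.2** *Let f be (s,λ)-sparse with $\lambda\ge e^{-\sqrt d/4}$. Then*

*(a) $\int f\,(P_{s/2}g)^2\le K\lambda\|g\|_2^2$ for every real $g\in L^2$;*

*(b) $\int f\le K\lambda\,e^{8d\sqrt s}$.*

**Proof 2.2** Let $G=g\sqrt f$. For x and y in $\{f>0\}$,

$$|G(x)G(y)|\le\tfrac12\big(g(x)^2f(y)+g(y)^2f(x)\big).$$

Integrating against the symmetric kernel of $A_{s'}$ gives $\langle G,A_{s'}G\rangle\le\lambda\|g\|_2^2$. The multiplier of $P_s$ decreases in s, so Lemma 2.1(b) gives

$$\|P_{s/2}G\|_2^2=\langle G,P_sG\rangle\le\langle G,P_{s'}G\rangle\le K\lambda\|g\|_2^2.$$

Part (a) is the same bound for the adjoint of the operator $g\mapsto P_{s/2}(g\sqrt f)$.

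For (b), let φ equal 1 on [0,1], 2 on the two adjacent intervals of length $\sqrt s$, and 0 elsewhere. If $W\sim N(0,s/2)$ and $t\ge0$, then $\Pr(W>t+\sqrt s)\le e^{-1}\Pr(W>t)$. Hence $\mathbb E\,\varphi(x+W)\ge1$ for $x\in[0,1]$. The function $g(x)=\prod_i\varphi(x_i)$ therefore has $P_{s/2}g\ge1$ on I, and $\|g\|_2^2=(1+8\sqrt s)^d$. Apply (a). ■

Let Z be a standard Gaussian vector, and define the *noise sensitivity of C at x* by

$$q_s(x)=\Pr\big(\mathbf 1_C(x+\sqrt s\,Z)\ne\mathbf 1_C(x)\big).$$

For a set of finite perimeter, $\|\mathbf 1_C(\cdot+v)-\mathbf 1_C\|_1$ is at most the integral of $|v\cdot\mathbf n|$ over its reduced boundary, where $\mathbf n$ is the unit normal (see Ambrosio, Fusco, & Pallara, 2000). Averaging over $v=\sqrt s\,Z$ gives

$$\int q_s\le L\sqrt s. \tag{5}$$

This use of perimeter follows Ledoux (1994) and, in learning theory, Klivans, O'Donnell, and Servedio (2008). The next lemma is the source of the exponent 4/3.

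**Lemma 2.3** *If $C\subseteq I$ has $\operatorname{per}(C)\le L$, and f is (s,λ)-sparse with $\lambda\ge e^{-\sqrt d/4}$, then*

$$\int_{\{q_s\le1/8\}}f\,q_s^{4/3}\le K\lambda L\sqrt s.$$

**Proof 2.3** We use Borell's (1982) reverse hypercontractive inequality. Let Z and Z′ be independent standard Gaussian vectors. If $F\ge0$, $0<r<r'<1$ and $0\le\rho\le\sqrt{(1-r')/(1-r)}$, then

$$\big\|\,\mathbb E[F(\rho Z+\sqrt{1-\rho^2}\,Z')\mid Z]\,\big\|_r\ge\|F(Z)\|_{r'}.$$

Take $r=1/2$, $r'=3/4$, $\rho^2=1/2$ and $F(z)=\mathbf 1_E(x+\sqrt s\,z)$, where E is a Borel set. After taking square roots, the inequality reads

$$\big(P_s\mathbf 1_E(x)\big)^{2/3}\le P_{s/2}\Big(\sqrt{P_{s/2}\mathbf 1_E}\Big)(x). \tag{6}$$

Let $u=P_{s/2}\mathbf 1_C$ and $g=\sqrt{u(1-u)}$. The number $2g(x)^2$ is the probability that two independent $N(x,\frac s2\mathrm{Id})$ vectors receive different labels. Therefore $2\|g\|_2^2=\int q_s\le L\sqrt s$.

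Given x, let E be whichever of C and its complement does not contain x. Then $P_s\mathbf 1_E(x)=q_s(x)$, and $P_{s/2}\mathbf 1_E$ is either u or $1-u$. Since $\sqrt t\le\sqrt{t(1-t)}+t$ on [0,1], inequality (6) gives

$$q_s(x)^{2/3}\le P_{s/2}g(x)+q_s(x).$$

Where $q_s\le1/8$, the last term is at most half of the left side. There we obtain $q_s^{4/3}\le4(P_{s/2}g)^2$, and Lemma 2.2(a) completes the proof. ■

The last lemma serves the lower bound. A random step from the surface of a high-dimensional ball drifts outward, here by 2h. The lemma estimates the probability of overcoming this drift.

**Lemma 2.4** *Let $h\ge2$, $h^4\le d/8$ and $R=d/(4h)$. Let U be uniform in the ball of radius $\sqrt d$, and let $R-1/h\le|x|\le R$. For a constant $0<c_1\le1$,*

$$\Pr(|x+U|\le R-h)\ge\frac{2c_1}{h}\,e^{-9h^2/2},\qquad\Pr(|x+U|\le R)\le60\,e^{-2h^2}.$$

**Proof 2.4** Let $U_1$ be the component of U along x. Its density is $(1-t^2/d)^{(d-1)/2}$ times a normalizing factor that is at least c. Its even moments are at most those of a standard Gaussian, so $\Pr(U_1\le-t)\le e^{-t^2/2}$ for $t\ge0$.

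Suppose $U_1\le-3h$. Since $3h\le|x|\le R$ and $|U|^2\le d=4hR$,

$$|x+U|^2\le|x|^2-6h|x|+4hR\le R^2-2hR\le(R-h)^2.$$

Because $h^4\le d$, the density of $U_1$ is at least $ce^{-9h^2/2}$ on $[-3h-1/h,\,-3h]$. This proves the first bound.

For the second,

$$\Pr(|U|^2<d-2R/h)=\Big(1-\frac{2R}{hd}\Big)^{d/2}\le e^{-R/h}\le e^{-2h^2}.$$

Outside this event, $|x+U|\le R$ implies $2|x|U_1\le R^2-|x|^2-|U|^2\le4R/h-4hR$. Then $U_1\le-(2h-2/h)$, which has probability at most $e^{4-2h^2}$. ■

## 3 Sample Size Theorems

All three proofs about IB1 use the same observation. If a ball centered at x contains at least k training instances, and fewer than k/2 of them carry a given label, then IB1 does not predict that label at x.

### 3.1 Sample Size Theorems: The Upper Bound

**Theorem 3.1** *Let $d\ge d_0$, $k\ge1$, $L,B\ge1$ and $2\le\ell\le c_0\sqrt d$. With $M_+=M\ell^{10/3}$,*

$$(N/k)^{1/d}\le K\Big(M_++\frac d{\ln(2+d/M_+)}\Big).$$

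**Proof 3.1** We sort test instances by their local density and apply Lemma 2.3 to each group.

*Parameters.* Let $a=\epsilon/B$. A large constant $K_1$ and then a small constant $\eta\le1/16$ will be chosen. Put

$$\sigma=\eta\min\Big\{\frac1{M_+},\frac{\ln(2+d/M_+)}d\Big\},\qquad D=e^{8d\sigma},\qquad\Lambda=\ln(D/a).$$

Then $D\le(2+d/M_+)^{1/2}\le d$. The function $(2+x)^{1/2}\min\{1,\ln(2+x)/x\}$ is bounded on $x>0$, so

$$M_+\sigma D\le K\eta. \tag{7}$$

Let $J=\lceil\log_2(K_1D/a)\rceil$, $Y=K_1\sqrt\Lambda$ and $t=K_1k\ell$. For large d we have $J\le d$, $2^{-J}\ge e^{-\sqrt d/4}$ and $Y\le\sqrt d$.

Suppose $n\ge k\sigma^{-d}$. For $0\le j\le J$ define $s_j$ by $nBV(s_j)=2^jt$. Since $nV(\sigma^2/4)\ge k(\pi e/2)^{d/2}/\kappa\ge t$, we have $s_0\le\sigma^2/4$. Hence $s_j=2^{2j/d}s_0\le\sigma^2$.

*Groups.* Let f be the density divided by B. Let j(x) be the least $j\in\{1,\dots,J\}$ with $A_{s_j}f(x)\ge2^{-j}$, or ∞ if there is none. Put $f_j=f\,\mathbf 1_{j(x)=j}$. Then $f_j$ is $(s_j,2^{1-j})$-sparse, and $f_\infty$ is $(s_J,2^{-J})$-sparse. By Lemma 2.2(b),

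$$\int f_j\le K2^{-j}D,\qquad\int f_\infty\le K2^{-J}D. \tag{8}$$

*Error within a group.* Let $j(x)=j\le J$, and consider the ball of radius $\sqrt{s_jd}$ about x. It contains at least $t\ge2k$ training instances on average. By Chernoff's bound, it contains fewer than k with probability at most $e^{-t/8}$.

Apply Lemma 2.1(a) to $\mathbf 1_C$ and to $\mathbf 1_{I\setminus C}$. The expected number of instances in the ball whose label differs from that of x is then at most

$$2^jt\,\big(Yq_{s_j}(x)+\Delta_j(x)\big),\qquad\text{where }\Delta_j\ge0,\quad\|\Delta_j\|_2\le Ke^{-Y^2/16}.$$

By Markov's inequality, x is misclassified with probability at most

$$e^{-t/8}+\frac{2t}k\,2^j\big(Yq_{s_j}(x)+\Delta_j(x)\big).$$

We use this bound where $q_{s_j}\le1/8$. The remaining set has volume at most $8L\sigma$ by (5). Hölder's inequality, (8) and Lemma 2.3 give

$$\int_{\{q_{s_j}\le1/8\}}f_j\,q_{s_j}\le K(2^{-j}D)^{1/4}(2^{-j}L\sigma)^{3/4}.$$

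Also $\int f_j\Delta_j\le\|\Delta_j\|_2$, because $\|f_j\|_2\le1$.

*Total error.* Summing over the groups, the expected error divided by B is at most

$$K2^{-J}D+e^{-t/8}+\frac{Kt}k\,2^Je^{-Y^2/16}+8JL\sigma+\frac{Kt}k\,JYD^{1/4}(L\sigma)^{3/4}.$$

For $K_1$ large, each of the first three terms is at most $a/16$. Fix such a $K_1$. Since $L\sigma\le1$ and $\Lambda\le K\ell D^{1/5}$, the last two terms total at most

$$K\Lambda^{5/2}D^{1/4}(L\sigma)^{3/4}\le K(\ell^{10/3}DL\sigma)^{3/4}=Ka\,(M_+\sigma D)^{3/4}.$$

By (7), this is at most $a/16$ for η small. The expected error is then at most $\epsilon/4$, and Markov's inequality gives $N\le\lceil k\sigma^{-d}\rceil$. ■

### 3.2 Sample Size Theorems: The Lower Bounds

The factor D above accounts for the faces of the cube. Their effect is real: an instance's nearest neighbors tend to lie farther from the faces than it does.

**Theorem 3.2** *For $d\ge d_0$ there is a convex polytope $C\subseteq I$ with $\operatorname{per}(C)\le1/d$ and the following property. For every k there is an $n\ge k(cd/\ln d)^d$ such that IB1, trained on n uniform instances, has expected error at least $1-K/d$. Consequently $(N/k)^{1/d}\ge cd/\ln d$ whenever $L,B\ge1$ and $\epsilon\le1/2$.*

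**Proof 3.2** *The concept.* Let $w=3000(\ln d)/d$, and define

$$\psi(t)=\max\{0,\;1-t/w,\;1-(1-t)/w\},\qquad C=\Big\{y\in I:\sum_i\psi(y_i)\le0.9\,wd\Big\}.$$

On [0,1], the function ψ is convex, takes values in [0,1], and has integral w. Chernoff's bound gives $|C|\le e^{-wd/200}=d^{-15}$. The convex polytope C contains a ball of radius 1/4, so $\operatorname{per}(C)\le4d|C|\le1/d$. It suffices to show that IB1 assigns a uniform test instance x to C with probability at least $1-K/d$.

*Gaussian steps land in C.* Let $\sigma_0=100w$, and fix β with

$$\frac1{100\sigma_0^2}\le\beta\le\frac2{\sigma_0^2}. \tag{9}$$

Let $Q_{\beta,x}$ be the distribution on I with density proportional to $e^{-\beta|y-x|^2}$. Draw x uniformly and then y from $Q_{\beta,x}$. The coordinates of y are independent. With $\sigma=(2\beta)^{-1/2}\in[50w,710w]$, each has density

$$g(t)=\int_0^1\frac{\sigma^{-1}\phi((t-r)/\sigma)}{\Phi(r/\sigma)-\Phi((r-1)/\sigma)}\,dr,$$

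where φ and Φ are the standard normal density and distribution function.

The denominator is at least 1/3. As $\sigma\to0$, dominated convergence gives $g(0)\to\int_0^\infty\phi/\Phi=\ln2$. Moreover $|g(t)-g(0)|\le3t/\sigma\le0.06$ for $t\le w$. So for large d we have $g\le0.8$ on $[0,w]$, and by symmetry on $[1-w,1]$. Thus $\mathbb E\,\psi(y_i)\le0.8w$, and Chernoff's bound gives

$$\mathbb E_x\,Q_{\beta,x}(I\setminus C)\le e^{-wd/240}\le d^{-12}.$$

Changing β by at most $1/d$ changes the density of $Q_{\beta,x}$ by a factor of at most e, since $|y-x|^2\le d$. The interval (9) lies in $[0,d^2]$. Summing over a grid of at most $2d^3$ values of β therefore gives

$$\mathbb E_x\sup_\beta Q_{\beta,x}(I\setminus C)\le Kd^{-9}, \tag{10}$$

where the supremum is over (9).

*From Gaussians to balls.* Let $v_x(u)$ be the volume of $\{y\in I:|y-x|^2\le u\}$. This function is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). For $u\le1/4$, one orthant of the ball lies in I, so

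$$2^{-d}V(u/d)\le v_x(u)\le V(u/d).$$

Let $p=V(\sigma_0^2)$, and define $u_0=u_0(x)$ by $v_x(u_0)=p$. The last display yields

$$\sigma_0^2d\le u_0\le4\sigma_0^2d,\qquad v_x(16u_0)\ge2^dp,\qquad v_x(u_0/4)\ge4^{-d}p.$$

By log-concavity there is a β with $v_x(u)\le pe^{\beta(u-u_0)}$ for all u. Substituting $16u_0$ and $u_0/4$ shows that β satisfies (9). Since $v_x$ is constant for $u\ge d$,

$$\int_Ie^{-\beta|y-x|^2}dy=\int_0^\infty\beta e^{-\beta u}v_x(u)\,du\le(1+\beta d)\,p\,e^{-\beta u_0}.$$

Let $S_x=\{y\in I:|y-x|^2\le u_0\}$. On $S_x$ the density of $Q_{\beta,x}$ is thus at least $1/(2d^3p)$. By (10), the fraction $b(x)=|S_x\setminus C|/p$ satisfies $\mathbb E\,b(x)\le Kd^{-6}$.

*The vote.* Take $n=\lceil dk/p\rceil\ge k(2\pi e\sigma_0^2)^{-d/2}$. The expected number of training instances in $S_x$ lies between dk and 2dk. By Chebyshev's inequality, there are fewer than k with probability at most $4/d$. By Markov's inequality, at least k/2 of them lie outside C with probability at most $4d\,b(x)$. Averaging over x completes the proof. ■

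The second construction surrounds each part of the concept with a thinly populated shell of negative instances. Ignoring factors polynomial in a parameter h, the shells have probability $Be^{-9h^2/2}$ and the concept has volume $e^{-6h^2}$. The ratio of 6 to 9/2 is the exponent 4/3.

**Theorem 3.3** *There is a constant $K_2$ such that, under the hypotheses of Theorem 1.1, if $M\ell^{-7/6}\ge K_2d$ then*

$$(N/k)^{1/d}\ge cM\ell^{-7/6}.$$

*The concept that shows this is a finite union of balls intersected with a box.*

**Proof 3.3** *Parameters.* Let $c_2=1/(68\cdot3200)$ and $\lambda=72\epsilon/(c_2B)$. Define h by

$$\lambda=c_1e^{-9h^2/2}/h.$$

For $\epsilon_0$ small we have $B\lambda\le1$ and $2\le h\le\sqrt\ell$. In particular $h^4\le d/8$. Put

$$R=\frac d{4h},\qquad\theta=c_2\lambda e^{2h^2}\le1,\qquad\sigma=\frac{90he^{-6h^2}}L.$$

Since $e^{-6h^2}=(\lambda h/c_1)^{4/3}$, we have $\sigma\le K\ell^{7/6}/M$. For $K_2$ large, this gives $\sigma d\le1/48$.

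Choose *centers* from a Poisson process on $\mathbb R^d$ that has on average $e^{-2h^2}$ points in a ball of radius σR. Give each center a *core*, the ball of radius $\sigma(R-h)$ about it. Give it also a *shell*, the set of points at distance between $\sigma(R-1/h)$ and σR from it. Let H be the union of the cores and T the union of the shells.

On average, a fixed point lies in $e^{-2h^2}(1-h/R)^d\le e^{-6h^2}$ cores. Its mean number of shells is between $(1-e^{-4})e^{-2h^2}$ and $e^{-2h^2}$.

Let $I_0=[0,1/3]\times[0,1]^{d-1}$, $C=H\cap I_0$ and $A=A_{\sigma^2}$. Let G be the set of $x\in I_0$ such that

$$x\in T\setminus H,\qquad A\mathbf 1_T(x)\le68\,e^{-2h^2},\qquad A\mathbf 1_C(x)\ge\lambda.$$

*The set G is large on average.* Draw x uniformly from $I_0$. With probability at least $e^{-2h^2}/2$ it lies in exactly one shell. Condition on this event. By stationarity, x is still uniform and is independent of its offset from that shell's center. The other centers form a Poisson process of the same intensity on the set of positions whose shells miss x. Each of the three conditions now fails with probability at most 1/8:

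1. The probability that x lies in a core is at most $e^{-6h^2}$.
2. By Lemma 2.4, the shell containing x contributes at most $60e^{-2h^2}$ to $A\mathbf 1_T(x)$. The other shells contribute at most $e^{-2h^2}$ on average, so Markov's inequality applies.
3. By Lemma 2.4, at least a fraction 2λ of the steps v with $|v|\le\sigma\sqrt d$ take x into the core of that center. This set of steps depends only on the offset. Any fixed step takes x out of $I_0$ with probability at most $3\|v\|_1\le3\sigma d$. So more than half of these steps leave $I_0$ with probability at most $6\sigma d\le1/8$.

It follows that $\mathbb E|G|\ge e^{-2h^2}/12$.

*Fixing the centers.* Whether x is in G depends only on the centers within distance $\sigma(R+\sqrt d)\le1/48$ of x. So the variance of $|G|$ is at most the volume of a ball of radius 1/24, which is at most $K\cdot24^{-d}$. As $h^2\le\sqrt d$, Chebyshev's inequality gives $|G|\ge e^{-2h^2}/24$ with probability at least 9/10.

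The boundary of C consists of pieces of spheres and pieces of the faces of $I_0$. Those faces have total area at most 2d. Therefore

$$\mathbb E\operatorname{per}(C)\le\Big(\frac d{\sigma(R-h)}+2d\Big)e^{-6h^2}\le\frac{9h}\sigma\,e^{-6h^2}=\frac L{10}.$$

Also $\mathbb E\big(|C|+\theta|T\cap I_0|\big)\le e^{-6h^2}+c_2\lambda\le K\lambda$. By Markov's inequality we can fix the centers so that

$$|G|\ge e^{-2h^2}/24,\qquad\operatorname{per}(C)\le L,\qquad|C|+\theta|T\cap I_0|\le K\lambda.$$

*The distribution.* Use density B on C, density Bθ on $(T\setminus H)\cap I_0$, and density 0 on the rest of $I_0$. This uses probability at most $KB\lambda$, which is at most 1 for $\epsilon_0$ small. Spread the remaining probability uniformly over $[1/2,1]\times[0,1]^{d-1}$, where its density is at most $2\le B$. We obtain an (L,B)-problem in which G consists of negative instances and has probability $B\theta|G|\ge3\epsilon$.

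*The vote.* Let $n=\lceil40k/(B\lambda V(\sigma^2))\rceil$, so that $40k\le nB\lambda V(\sigma^2)\le80k$. For $x\in G$, the ball of radius $\sigma\sqrt d$ about x does not meet $[1/2,1]\times[0,1]^{d-1}$. On average it contains at least 40k positive training instances and at most

$$nB\theta\cdot68e^{-2h^2}V(\sigma^2)\le k/40$$

negative ones. It contains fewer than k positive instances with probability at most 1/20, and at least k/2 negative ones with probability at most 1/20.

So IB1 misclassifies each $x\in G$ with probability at least 9/10. With probability at least 4/5 it then misclassifies at least half of G, and its error exceeds ε. Hence $N>n\ge k(2\pi e\sigma^2)^{-d/2}$, and the bound on σ completes the proof. ■

**Proof 1.1** The upper bound follows from Theorem 3.1. If $M\ell^{-7/6}\ge K_2d$, the lower bound follows from Theorem 3.3. Otherwise $d+M\le Kd\ell^{7/6}$, and it follows from Theorem 3.2. ■

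### 3.3 Sample Size Theorems: Comparison with a Grid

Albert and Aha used a grid to analyze IB1, and the grid can itself serve as a learner. Divide I into $m^d$ equal cubes. The *grid rule* predicts the label of the first training instance in the test instance's cube, and predicts arbitrarily if that cube is empty. The following routine analysis is included for comparison.

**Theorem 3.4** *With $m=\lceil8LB/\epsilon\rceil$ and $n\ge8m^d/\epsilon$, the grid rule has error at most ε with probability at least 3/4 on every (L,B)-problem. Under the hypotheses of Theorem 1.1, $(18LB/\epsilon)^d$ instances suffice.*

**Proof 3.4** The test instance falls in an empty cube with probability at most $m^d/n$.

A subset of volume v in the open unit cube has relative perimeter at least $4v(1-v)$ (Hadwiger, 1972). After scaling, each grid cube Q satisfies

$$2\min\{|Q\cap C|,|Q\setminus C|\}\le\operatorname{per}(C;Q)/m,$$

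where $\operatorname{per}(C;Q)$ is the perimeter in the interior of Q. The probability that the test instance lies in Q and disagrees with the first training instance there is at most B times the left side. The expected error is thus at most $m^d/n+BL/m\le\epsilon/4$, and Markov's inequality applies. ■

These theorems have several implications.

First, the sample size (1) is not always sufficient. For $k=L=B=1$ and $\epsilon=\delta=1/4$, it is at most $(17\sqrt d)^d$ for large d, which Theorem 3.2 rules out. The step that fails in its derivation is the estimate $2L\alpha$ for the volume within distance α of the boundary. This estimate ignores curvature, and the boundaries in Section 3.2 have far larger neighborhoods. We do not contradict the qualitative claim of polynomial learnability in each fixed dimension.

Second, for fixed $L,B\ge1$ and fixed $\epsilon\le1/10$, Theorems 3.1 and 3.2 determine the base up to a constant factor. It is $\Theta(d/\ln d)$ as $d\to\infty$.

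Third, the bound (1) cannot be repaired by replacing $\sqrt d$ with any other fixed power of d. Take $k=L=1$, $B=2$ and $\epsilon=d^{-r}$ for a fixed $r\ge1$. Theorem 3.3 shows that the base exceeds $LB/\epsilon$ by a factor of at least $d^{r/3-o(1)}$, and r is arbitrary.

Finally, more neighbors do not help in the worst case. Under the hypotheses of Theorem 3.3, and for every k, IB1 needs at least $k\,\big(c\,(B/\epsilon)^{1/3}\ell^{-7/6}\big)^d$ times the number of instances that suffices for the grid rule.

## 4 Conclusion

In the range of Theorem 1.1, the base of IB1's exponential sample size is $d+L(B/\epsilon)^{4/3}$, up to factors polynomial in $\ln(dB/\epsilon)$. Both lower bounds come from small regions that supply the nearest neighbors of much more probable ones.

Several questions remain. The exact logarithmic factors are unknown. We make no claim when $\ln(B/\epsilon)$ is much larger than $\sqrt d$. For very small ε, Stone's (1977) bound on the number of instances that can share a nearest neighbor should limit the effect of hubs. We have also not treated similarity-weighted votes, and it would be useful to know whether some weighting attains the base of the grid rule.

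## References

Aha, D. W., Kibler, D., & Albert, M. K. (1991). Instance-based learning algorithms. *Machine Learning, 6*, 37–66.

Albert, M. K., & Aha, D. W. (1991). Analyses of instance-based learning algorithms. In *Proceedings of the Ninth National Conference on Artificial Intelligence*.

Ambrosio, L., Fusco, N., & Pallara, D. (2000). *Functions of bounded variation and free discontinuity problems.* Oxford University Press.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift, 180*, 225–234.

Cérou, F., & Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics, 10*, 340–355.

Chaudhuri, K., & Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. In *Advances in Neural Information Processing Systems 27*. arXiv:1407.0067.

Hadwiger, H. (1972). Gitterperiodische Punktmengen und Isoperimetrie. *Monatshefte für Mathematik, 76*, 410–418.

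Heveling, M., & Reitzner, M. (2009). Poisson–Voronoi approximation. *Annals of Applied Probability, 19*, 719–736.

Hu, A. J., Green, A., & Tibshirani, R. J. (2022). *The Voronoigram: Minimax estimation of bounded variation functions from scattered data.* arXiv:2212.14514.

Klivans, A. R., O'Donnell, R., & Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science* (pp. 541–550).

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques, 118*, 485–510.

Newman, C. M., Rinott, Y., & Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. *Advances in Applied Probability, 15*, 726–751.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged), 34*, 335–343.

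Radovanović, M., Nanopoulos, A., & Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research, 11*, 2487–2531.

Reitzner, M., Spodarev, E., & Zaporozhets, D. (2012). Set reconstruction by Voronoi cells. *Advances in Applied Probability, 44*, 938–953. arXiv:1111.4169.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics, 5*, 595–620.

Watson, G. N. (1944). *A treatise on the theory of Bessel functions* (2nd ed.). Cambridge University Press.
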